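# Extrapolating a Randomized Trial with Polynomially Fewer Participants than Balanced Features, for Sparse Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Nie, Imbens and Wager bound the average treatment effect in a new location with a linear program that balances $p$ covariate features. More features give a shorter interval, but the program typically becomes infeasible once $p$ exceeds the size of the trial. We show that the benefit of balancing survives past this point for sparse designs, in which each person has boundedly many nonzero features on average. Assume bounded outcomes, a log-linear density ratio bounded above and below, and covariate records on $p^{1+\gamma}$ people in the target location for some $\gamma>0$. For every $\epsilon>0$ there is $c>0$ such that, for large $p$, a trial of size $p^{1-c}$ gives the following guarantee. With probability $1-\epsilon$, our interval contains the true effect and extends at most $\epsilon$ beyond the interval that the program would give with infinite data. We need no outcome model and no condition on the coefficients or on the dependence between features. Three lower bounds show that $c$ must tend to zero with $\epsilon$, that the saving disappears if the target sample is equally small, and that no such saving is possible for estimating the program's own endpoints.

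## 1 Introduction

A job training program is evaluated by a randomized trial in one county, and another county wants to know whether to adopt it. The two populations may differ in ways that were not recorded, so the trial can only bound the effect in the second county. Nie, Imbens and Wager (2021) observed that recorded covariates tighten such bounds. Any reweighting that carries one population to the other must reproduce the target's covariate means. Each balanced feature therefore adds a constraint to the linear program that defines the bounds.

This raises the question of how much covariate information a trial of a given size can use. Administrative records are plentiful, and they list each person's employer, occupation and neighborhood. The resulting indicators can far outnumber the trial participants. Most categories then never appear in the trial, and balancing weights do not exist. In general, neither the density ratio nor an outcome model can be estimated consistently.

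Our main result is that a trial can obtain the full benefit of polynomially more features than it has participants, up to any fixed tolerance. The result is for sparse designs, where each person has boundedly many nonzero features on average. Examples are multiway fixed effects, additive splines, leaves of a fixed number of trees, and diagnosis codes. The coefficients may be dense and arbitrarily large, and the features may be arbitrarily collinear. Under bounded outcomes and a log-linear density ratio with strict overlap, we prove the following.

- With $p^{1-c}$ participants and $p^{1+\gamma}$ target records, one can report a valid interval that extends at most $\epsilon$ beyond the population balancing interval (Theorem 4). Here $c>0$ depends on $\epsilon$ and the model constants, but not on the features.
- Given such a target sample, the tolerance can be sent to zero if and only if the trial has size at least $p^{1-o(1)}$ (Corollary 6). When there is no hidden shift, this is the exact threshold for consistent estimation of the target effect.
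- Under hidden shift, estimating the endpoints of the population balancing interval to a small fixed accuracy requires $p^{1-o(1)}$ participants (Theorem 5).

So it is polynomially easier to do at least as well as the balancing bounds than to find out what they are. Our interval is allowed to be shorter than the balancing interval, and this freedom is essential.

These results concern the information in the data. The exponent $c$ from our proof is very small, and our procedure uses an exhaustive search. Whether a polynomial saving is possible for arbitrary dense designs remains open.

### 1.1 Related Work

The model of Nie et al. (2021) adapts the marginal sensitivity model of Tan (2006) and Zhao, Small and Bhattacharya (2019). Their guarantees are for a fixed number of features. Dorn and Guo (2023) connect such programs to quantile regression and characterize the sharp bounds, and Asiaee et al. (2026) give sharp bounds for trial generalization. Dorn, Guo and Kallus (2025), Ji, Lei and Spector (2023), and Khandamiryan and Semenova (2026) use duality to obtain bounds that remain valid when a dual function is fitted poorly. The length of such an interval depends on the quality of the fit. We work at sample sizes where no good fit need exist.

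With many covariates and no hidden shift, balancing methods usually assume sparse coefficients (Athey, Imbens and Wager, 2018). Celentano and Wainwright (2023) and Chen, Liu and Mukherjee (2024) allow dense coefficients with $p$ proportional to the sample size. They require Gaussian covariates or linear transformations of independent ones.

Two papers are closest to ours. Zeng et al. (2024) treat a single categorical covariate with many levels. They show that consistency requires $o(n\log n)$ levels when the covariate distribution is unknown, and they study the gains from knowing it. Reducing $k$ crossed factors to a single one can create order $p^k$ levels, so that analysis does not cover our setting. Kong and Valiant (2018) estimate the best achievable squared loss from fewer observations than features, and classification error in a Gaussian logistic model. They leave general losses open. Our loss is piecewise linear, our design is an arbitrary sparse one, and the weights must be recovered as well.

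The proof rests on a representation theorem for sparse linear models (Proposition 2), which we believe is new. It uses sunflowers (Erdős and Rado, 1960) and barycentric spanners (Awerbuch and Kleinberg, 2008). The other tools are adapted from earlier work. Unbiased extrapolation to a larger sample goes back to Good and Toulmin (1956). The passage from local algorithms to sublinear sampling follows Parnas and Ron (2007) and Fischer, Lachish and Vasudev (2015), who also use sunflower-like systems and a search over a small kernel. The lower bounds use moment matching, as in Valiant and Valiant (2011) and Wu and Yang (2016).

## 2 Extrapolating with Many Features

### 2.1 Formal Model and Assumptions

The trial takes place in Location 0 and the target is Location 1. Subscripts on $P$ and $E$ indicate the location. Each person has observed covariates $X$, unobserved covariates $U$ and potential outcomes $Y(0),Y(1)$.

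In Location 0 we observe $n_0$ independent copies of $(X,W,Y)$ with $Y=Y(W)$. The treatment $W$ is independent of $(X,U,Y(0),Y(1))$, with known probabilities $\pi_w=P_0(W=w)>0$. In Location 1 we observe $n_1$ independent copies of $X$. The estimand is $\tau=E_1[Y(1)-Y(0)]$.

Let $\phi:\mathcal X\to\mathbb R^p$ be a known bounded feature map that includes an intercept. Let $V=\{\beta^\top\phi:\beta\in\mathbb R^p\}$, and let $r(x)=dP_1(x)/dP_0(x)$.

**Assumption 1 (Hidden shift).** The law of $(Y(0),Y(1))$ given $(X,U)$ is the same in both locations, and $\Gamma^{-1}\le dP_1(u\mid x)/dP_0(u\mid x)\le\Gamma$.

**Assumption 2 (Outcomes and overlap).** We have $|Y(w)|\le1$, $\log r\in V$ and $B^{-1}\le r\le B$.

These are the assumptions of Nie et al. (2021), with explicit bounds on $Y$ and $r$. Our additional assumption concerns the design. Fix $k\ge1$ and $\gamma\in(0,1)$.

**Assumption 3 (Sparse design).** A known set of at most $p^{1-\gamma}$ coordinates, including the intercept, is designated dense. If $\sigma(x)$ is the set of other coordinates at which $\phi(x)$ is nonzero, then $E_1|\sigma(X)|\le k$.

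The constants $\Gamma,B,k,\gamma,\pi_0,\pi_1$ are fixed and known. Neither covariate distribution is known. Terms written $o(1)$ tend to zero as $p\to\infty$, uniformly over feature maps and distributions that satisfy the assumptions.

## 3 Population bounds via linear programming

Fix an arm $w$ and a sign $\varsigma\in\{+,-\}$, and put $Z=\varsigma Y(w)$. With infinite data, the balancing program bounds $E_1Z$ from above by
$$
\mu^\phi_{w,\varsigma}=\sup\big\{E_0[r\,zZ]:\ \Gamma^{-1}\le z(X,Z)\le\Gamma,\ \ E_0[r\,z\,\phi]=E_1\phi\big\}.
$$
To state its dual, define
$$
\rho(t)=(\Gamma-1)t_++(1-\Gamma^{-1})t_-,\qquad h(x,u)=E_0[Z+\rho(Z-u)\mid X=x].
$$
Let $h_*(x)=\min_uh(x,u)$ and $\mu^\sharp_{w,\varsigma}=E_1h_*(X)$. This is the bound obtained by balancing every function of $X$. For $\bullet\in\{\sharp,\phi\}$, set
$$
I_\bullet=\big[-\mu^\bullet_{1,-}-\mu^\bullet_{0,+},\ \ \mu^\bullet_{1,+}+\mu^\bullet_{0,-}\big].
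$$
Thus $I_\phi$ is the population balancing interval, and $I_\sharp$ is the interval of sharp bounds. The following facts are standard.

**Proposition 1.** *Under Assumptions 1 and 2, $\mu^\phi_{w,\varsigma}=\inf_{v\in V}E_1h(X,v(X))$ and $\tau\in I_\sharp\subseteq I_\phi$.*

We call a random interval $\hat I$ **$\epsilon$-accurate** if, under every distribution satisfying Assumptions 1–3,
$$
P\big(I_\sharp\subseteq\hat I\subseteq I_\phi+[-\epsilon,\epsilon]\big)\ge1-\epsilon .
$$
Such an interval covers $\tau$, and up to $\epsilon$ it is at least as informative as the balancing program with infinite data.

When $\Gamma=1$, both population intervals equal $\{\tau\}$. They also coincide when the conditional outcome quantiles of levels $1/(1+\Gamma)$ and $\Gamma/(1+\Gamma)$ lie in $V$. In these cases an accurate interval estimates $I_\sharp$.

## 4 Bounded coefficients via anchor points

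Suppose that features and coefficients were bounded. Then a bounded number of gradient steps would nearly solve the dual program, and each step would only pass information between people who share a feature. We will see that such a local computation can be emulated with a small trial. The obstacle is that a bounded function in $V$ can have huge coefficients that cancel.

We remove this obstacle by enlarging the model. Consider two factors, $v(i,j)=\alpha_i+\beta_j$, and set aside a small random collection $S$ of levels. If level $i$ occurs with many different partners, the target records contain a point $(i,j')$ with $j'\in S$. Then $\alpha_i=v(i,j')-\beta_{j'}$. The first term is a value of $v$, so it is of moderate size, and the second involves only the few coefficients in $S$. If $i$ has few partners, we can afford a new parameter for each pair. The next result shows that this works for every sparse design.

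**Proposition 2 (Anchor representation).** *Suppose Assumption 3 holds, and let $\eta\in(0,1)$. There is an integer $m=m(k,\eta)$ such that, for every $a\ge1$, there is $c>0$ with the following property. For large $p$, from $p^{1+\gamma}/2$ target records and independent randomization one can construct*

- *a number $L\in[p^c,p^{\gamma/4}]$ and a set $\mathcal C\subseteq\mathcal X$;*
- *anchors $x_1,\dots,x_Q$ taken from the records, with $Q\le pL$;*
- *functions $\psi_1,\dots,\psi_Q:\mathcal C\to[-1,1]$, at most $m$ of them nonzero at any point;*
- *a linear space $\mathcal E$ of functions on $\mathcal C$, with $\dim\mathcal E\le p/L^a$.*

*These objects satisfy, for every $v\in V$,*
$$
v=e_v+\sum_jv(x_j)\,\psi_j\quad\text{on }\mathcal C,\qquad\text{for some }e_v\in\mathcal E.\tag{1}
$$
*For a fresh $X\sim P_1$ and any fixed measurable set $F$, with probabilities taken over the construction as well,*
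$$
P(X\notin\mathcal C)\le3\eta+o(1),\tag{2}
$$
$$
P\big(X\in\mathcal C,\ \psi_j(X)\ne0\text{ and }x_j\in F\text{ for some }j\big)\le mP_1(F)+o(1).\tag{3}
$$

The order of the quantifiers matters. Since $m$ does not depend on $a$, we can first fix the size of the local computation and then make $\mathcal E$ small enough to search.

## 5 Bounds from a small trial

We describe a local computation on a large hypothetical trial, and estimate its expected output from the actual one. Let $\varnothing$ denote a missing observation. For $\xi\in(0,1]$, define
$$
(\mathcal T_\xi f)(o)=f(\varnothing)+\xi^{-1}\{f(o)-f(\varnothing)\}.
$$
For a function $F$ of $N$ observations, let $\hat F$ be the result of applying $\mathcal T_\xi$ in every coordinate.

**Proposition 3 (Inverse thinning).** *Let $O^*_1,\dots,O^*_N$ be independent. Independently for each $i$, let $O_i=O^*_i$ with probability $\xi$, and $O_i=\varnothing$ otherwise. Let $\mathcal F$ be a finite family of statistics $F=N^{-1}\sum_iF_i$ with $|F_i|\le C$. Suppose each $F_i$ depends on at most $D$ coordinates, and each coordinate enters at most $D$ terms of $F$. Then*
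$$
E\max_{F\in\mathcal F}\big|\hat F(O)-EF(O^*)\big|\le CD\,(2/\xi)^D\sqrt{2\log(2|\mathcal F|)/N}.
$$

We now define an estimator $\hat\mu_{w,\varsigma}$. Its tuning constants $\eta,J_0,\zeta,s,R,a$ are chosen in Appendix D and do not depend on $p$. Write $[t]_M$ for $t$ truncated to $[-M,M]$.

**Step 1: Anchors.** Apply Proposition 2 to half of the target records. Independently, draw $M$ uniformly from $\{2^j\max(1,\log B):1\le j\le J_0\}$.

**Step 2: Pooling.** Set $N=s\lceil pL\rceil$ and $\delta=1/(4sL^2)$. For each $i\le N$, with probability $\delta$ take an unused trial participant and set $O_i=(W_i,Y_i)$. Otherwise take an unused target record and set $O_i=\varnothing$. In either case let $X_i$ be the covariates. If the trial runs out, output zero.

Given the $X_i$, the $O_i$ are independent, and $O_i\ne\varnothing$ has probability $\delta\alpha_i$, where
$$
\alpha_i=\{(1-\delta)r(X_i)+\delta\}^{-1}\in[B^{-1},B].
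$$
Define hypothetical observations $O_i^*$ by raising this probability to $\alpha_i/B$, keeping the law of $(W,Y)$ given $X_i$. Then $O$ is distributed as a thinning of $O^*$ with $\xi=B\delta$. From here on, $\langle\cdot\rangle$ denotes $N^{-1}\sum_{i:X_i\in\mathcal C}$.

**Step 3: A local model.** For each $j$, divide the indices with $X_i\in\mathcal C$ and $\psi_j(X_i)\ne0$ into groups of size $s$, with at most one smaller group. Give each group its own coefficient. The number of groups is
$$
G\le Q+mN/s\le(m+1)N/s.\tag{4}
$$
For $\theta\in\Theta=[-M,M]^G$, let $(\Psi\theta)_i=\sum_j\psi_j(X_i)\theta_{\mathrm{group}(i,j)}$.

Let $\mathcal N$ be the finite set of vectors obtained by rounding $([e(X_i)]_{(m+1)M})_i$ down to multiples of $\zeta$, as $e$ ranges over $\mathcal E$. For $b\in\mathcal N$ and convex losses $\mathcal L_i$, run projected subgradient descent on $\langle\mathcal L_i(b_i+(\Psi\theta)_i)\rangle$ over $\Theta$, starting from zero. Let $\bar\theta$ be the average of the first $R$ iterates, and put $\mathrm{fit}(b,\mathcal L)=b+\Psi\bar\theta$.

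**Step 4: Statistics of the hypothetical trial.** Let $\omega(u)=\exp([u]_{\log B})$ and $\Omega(u)=\int_0^u\omega$. Put $I_i=B\,1\{O_i^*\ne\varnothing\}$, and in this step read $(W_i,Y_i)$ from $O_i^*$. For $b,b'\in\mathcal N$, define
$$
\mathcal L_i(u)=I_i\Omega(u)-u,\qquad\hat g=\mathrm{fit}(b,\mathcal L),\qquad F_b=\langle\mathcal L_i(\hat g_i)\rangle,
$$
$$
\mathcal M_i(u)=I_i\,\omega(\hat g_i)\frac{1\{W_i=w\}}{\pi_w}\{\varsigma Y_i+\rho(\varsigma Y_i-u)\},\qquad\hat f=\mathrm{fit}(b',\mathcal M),\qquad F_{b,b'}=\langle\mathcal M_i(\hat f_i)\rangle .
$$
The first fit recovers the weights and the second minimizes the dual objective. Given the covariates, $F_b$ and $F_{b,b'}$ are known functions of $O^*$.

**Step 5: Inverse thinning.** With $\xi=B\delta$, compute
$$
\hat b\in\arg\min_{b\in\mathcal N}\hat F_b(O),\qquad\hat\mu_{w,\varsigma}=\Big[\min_{b'\in\mathcal N}\hat F_{\hat b,b'}(O)\Big]_1 .
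$$
Report
$$
\hat I=\big[-\hat\mu_{1,-}-\hat\mu_{0,+}-\epsilon/2,\ \ \hat\mu_{1,+}+\hat\mu_{0,-}+\epsilon/2\big].
$$

**Theorem 4.** *For every $\epsilon\in(0,1)$ there are tuning constants, $c>0$ and $p_0$, depending only on $\epsilon,\Gamma,B,k,\gamma,\pi_0$, such that the following holds under Assumptions 1–3. If*
$$
p\ge p_0,\qquad n_0\ge p^{1-c},\qquad n_1\ge p^{1+\gamma},
$$
*then $\hat I$ is $\epsilon$-accurate.*

*Remark 1.* The fits $\hat g$ and $\hat f$ belong to the hypothetical trial, and we never learn them. The procedure certifies that a good dual function exists without producing one.

*Remark 2.* The local model goes beyond $V$. This does not affect coverage, because $h(x,u)\ge h_*(x)$ for every $u$. It can make $\hat I$ strictly shorter than $I_\phi$.

## 6 Limits on extrapolation from small trials

**Theorem 5.** *Let $B>1$ and $k\ge3$ in Assumptions 1–3.*

*(a) For every $c>0$ there is $\epsilon>0$ such that, for all large $p$, some feature map admits no $\epsilon$-accurate interval with $n_0\le p^{1-c}$. This holds even if the target covariate law is known.*

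*(b) There is $\epsilon_0>0$ such that, for every $c>0$ and all large $p$, some feature map admits no $\epsilon_0$-accurate interval with $n_0,n_1\le p^{1-c}$.*

*(c) If $\Gamma>1$, there is $\epsilon_0>0$ with the following property. For every $c>0$ and all large $p$, there is a feature map for which no estimator with $n_0\le p^{1-c}$ is within $\epsilon_0$ of the upper endpoint of $I_\phi$ with probability $1-\epsilon_0$ under every distribution. This holds even if the two covariate laws are known and equal.*

Part (b) shows that the saving in Theorem 4 comes from the target covariate records. Part (c) shows that it cannot come from a better estimator of the balancing bounds.

Theorem 4, with $\epsilon$ decreasing slowly enough, and part (a) together give an exact threshold.

**Corollary 6.** *Let $B>1$, $k\ge3$, $p\to\infty$ and $n_1\ge p^{1+\gamma}$. Under Assumptions 1–3, there are $\epsilon_p\to0$ and $\epsilon_p$-accurate intervals for all feature maps if and only if*
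$$
\liminf\frac{\log n_0}{\log p}\ge1 .
$$
*For $\Gamma=1$, the same condition is necessary and sufficient for uniformly consistent estimation of $\tau$.*

## References

Asiaee, A., Pal, S., Beck, C. and Huling, J. (2026). Sharp bounds for treatment effect generalization under outcome distribution shift. arXiv:2602.09595.

Athey, S., Imbens, G. and Wager, S. (2018). Approximate residual balancing. *JRSS B* 80.

Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *JCSS* 74.

Bubeck, S. (2015). Convex optimization: algorithms and complexity. *Foundations and Trends in Machine Learning* 8.

Celentano, M. and Wainwright, M. (2023). Challenges of the inconsistency regime. arXiv:2309.01362.

Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *JASA* 118.

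Dorn, J., Guo, K. and Kallus, N. (2025). Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. *JASA* 120.

Erdős, P. and Rado, R. (1960). Intersection theorems for systems of sets. *J. London Math. Soc.* 35.

Fischer, E., Lachish, O. and Vasudev, Y. (2015). Trading query complexity for sample-based testing and multi-testing scalability. *FOCS*.

Good, I. J. and Toulmin, G. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43.

Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Khandamiryan, G. and Semenova, V. (2026). Adaptive estimation of aggregated values of conditional linear programs. arXiv:2606.08359.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

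Nie, X., Imbens, G. and Wager, S. (2021). Covariate balancing sensitivity analysis for extrapolating randomized trials across locations. arXiv:2112.04723.

Parnas, M. and Ron, D. (2007). Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. *Theoretical Computer Science* 381.

Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *JASA* 101.

Valiant, G. and Valiant, P. (2011). The power of linear estimators. *FOCS*.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory* 62.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

Zhao, Q., Small, D. and Bhattacharya, B. (2019). Sensitivity analysis for inverse probability weighting estimators via the percentile bootstrap. *JRSS B* 81.

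## Appendix A. Proof of Proposition 1

Since $E_0[r\phi]=E_1\phi$, the balance constraint says that $E_0[r(z-1)v]=0$ for all $v\in V$. Hence
$$
\mu^\phi_{w,\varsigma}=\sup_z\inf_{v\in V}E_0\big[r\{Z+(z-1)(Z-v)\}\big].
$$
The functions $z$ with values in $[\Gamma^{-1},\Gamma]$ form a weak-* compact convex set, and the objective is continuous and affine in each argument. Sion's minimax theorem lets us exchange the two operations. The dual formula follows because $\sup_z(z-1)t=\rho(t)$.

Let $z^*=dP_1(U\mid X)/dP_0(U\mid X)$, so that $E_0[z^*\mid X]=1$. For every $u$,
$$
E_1[Z\mid X]=E_0[Z+(z^*-1)(Z-u)\mid X]\le h(X,u).
$$
Therefore $E_1Z\le\mu^\sharp_{w,\varsigma}\le\mu^\phi_{w,\varsigma}$, which gives the inclusions. ∎

We also record that $h\ge-1$ and $h(x,1)\le1$. So $h_*$, $\mu^\sharp_{w,\varsigma}$ and $\mu^\phi_{w,\varsigma}$ all lie in $[-1,1]$.

## Appendix B. Proof of Proposition 2

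Set $K=\lceil k/\eta\rceil$, $T=\ell=\lceil K^2/\eta\rceil$ and $m=K\ell$. Define
$$
\lambda=6K\{4+2K(a+1)\},\qquad c=\frac{\gamma}{4\lambda^T},\qquad\Lambda_1=p^c,\qquad\Lambda_{t+1}=\Lambda_t^\lambda .
$$
Then $\Lambda_{T+1}=p^{\gamma/4}$. Call $x$ *small* if $|\sigma(x)|\le K$. By Markov's inequality, $X$ is small with probability at least $1-\eta$. Split the records into two batches of size $n'=\lfloor p^{1+\gamma}/4\rfloor$.

**Choosing a scale.** For distinct non-dense coordinates $i,j$, let $w_{ij}=P_1(X\text{ small},\ i,j\in\sigma(X))$. Let $\hat w_{ij}$ be the corresponding frequency in the first batch, and define $\hat w_i$ likewise for one coordinate.

By a Chernoff bound and a union bound, with probability $1-o(1)$ every pair with $w_{ij}\ge p^{-1-\gamma/4}$ has $\hat w_{ij}\ge w_{ij}/2$. On this event, for all $t\le T+1$,
$$
\hat w_{ij}<1/(p\Lambda_t)\quad\Longrightarrow\quad w_{ij}\le2/(p\Lambda_t).\tag{5}
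$$

Let $H_t=\{i:\hat w_i>\Lambda_t/p\}$. Let $\mathcal G_t$ be the graph that joins $i$ and $j$ when $\hat w_{ij}\ge1/(p\Lambda_t)$. We have $\sum_i\hat w_i\le K$ and $\sum_j\hat w_{ij}\le K\hat w_i$. Hence $|H_t|\le Kp/\Lambda_t$, and every vertex outside $H_t$ has degree at most $K\Lambda_t^2$ in $\mathcal G_t$.

Draw $t$ uniformly from $\{1,\dots,T\}$. Call $x$ *stable* if it is small, $H_t$ and $H_{t+1}$ agree on $\sigma(x)$, and $\mathcal G_t$ and $\mathcal G_{t+1}$ agree on $\sigma(x)$. As $t$ grows, the sets $H_t$ shrink and the graphs gain edges. So a small $x$ is unstable for at most $K+\binom K2\le K^2$ values of $t$, and
$$
P(X\text{ is not stable})\le2\eta.\tag{6}
$$
Put $L=\Lambda_t^{6K}$. Then $\Lambda_{t+1}=L^{4+2K(a+1)}\le p^{\gamma/4}$.

**Cores and petals.** The *cores* of a stable $x$ are the connected components of $\mathcal G_t$ restricted to $\sigma(x)\setminus H_t$. There are at most $K$ of them. Unstable points have no cores. The *petal* of $x$ at a core $A$ is $\sigma(x)\setminus(H_t\cup A)$.

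Every core is the range of a walk of $2K$ steps outside $H_t$, with pauses allowed. For large $p$, the number of possible cores is therefore at most
$$
p(1+K\Lambda_t^2)^{2K}\le p\Lambda_t^{5K}.\tag{7}
$$

**Anchors.** Let $\kappa=L^{-a-1}$. Form $S$ by including each non-dense coordinate independently with probability $\kappa$. If $|S|>2\kappa p$, which has probability $o(1)$, return $\mathcal C=\emptyset$.

Consider a record in the second batch and one of its cores $A$. *Accept* the record for $A$ if its petal at $A$ lies in $S$ and an independent coin with success probability $\kappa^{K-|\text{petal}|}$ succeeds. If at least $\ell$ records are accepted for $A$, the first $\ell$ are its anchors $x_{A,1},\dots,x_{A,\ell}$. By (7), there are at most $\ell p\Lambda_t^{5K}\le pL$ anchors.

Write $\phi_A$ for the coordinates of $\phi$ in $A$. Let $\mathcal C$ consist of the stable $x$ such that each core $A$ of $x$ has anchors and
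$$
\phi_A(x)=\sum_{l=1}^\ell u_l\,\phi_A(x_{A,l})\quad\text{for some }u\in[-1,1]^\ell.\tag{8}
$$
Take the solution of least Euclidean norm and set $\psi_{A,l}(x)=u_l$. Set $\psi_{A,l}(x)=0$ if $A$ is not a core of $x$. At most $K\ell=m$ of these functions are nonzero at $x$.

**Proof of (1).** Let $S^+$ be the union of $S$, $H_{t+1}$ and the dense coordinates. For large $p$,
$$
|S^+|\le2\kappa p+Kp/\Lambda_{t+1}+p^{1-\gamma}\le p/L^a .
$$
Let $v=\beta^\top\phi$ and $x\in\mathcal C$. By stability, $v(x)-\sum_A\beta_A^\top\phi_A(x)$ involves only coefficients in $S^+$, where the sum is over the cores of $x$. An anchor is stable and has its petal in $S$, so the same is true of $v(x_{A,l})-\beta_A^\top\phi_A(x_{A,l})$.

By (8), it follows that $v-\sum_{A,l}v(x_{A,l})\psi_{A,l}=\sum_{j\in S^+}\beta_je_j$ on $\mathcal C$, for functions $e_j$ that do not depend on $\beta$. Let $\mathcal E$ be their span.

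**The law of the anchors.** Condition on $t$ and on a first batch satisfying (5). Let $q_A$ be the probability that $A$ is a core of $X$, and let $\nu_A$ be the law of $X$ given this event. Then $\sum_Aq_A\le K$. Call $A$ *common* if $q_A\ge1/(pL)$. By (7), the other cores have $\sum q_A\le\Lambda_t^{-K}=o(1)$.

We claim that, uniformly over common $A$, the anchors of $A$ exist with probability $1-o(1)$, and their law is within $o(1)$ of $\nu_A^{\otimes\ell}$ in total variation.

Fix $i\in A$. If $j$ lies in a petal at $A$, then $ij$ is not an edge of $\mathcal G_t$. By stability it is not an edge of $\mathcal G_{t+1}$ either. So (5) gives, for every $j$,
$$
\nu_A(j\in\text{petal})\le\frac{2}{p\Lambda_{t+1}q_A}\le\frac{2L}{\Lambda_{t+1}}.
$$

Let $J=\lceil L\kappa^{-K}\rceil$, and extend the second batch to an infinite sequence. The first $J$ records with core $A$ are independent draws from $\nu_A$. They all lie in the actual batch with probability $1-o(1)$, because $JL\le p^{\gamma/4}$ implies $n'q_A/J\to\infty$. The probability that two of their petals intersect is at most
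$$
J^2K\cdot\frac{2L}{\Lambda_{t+1}}\le\frac{8K}{L}=o(1).
$$

Given $J$ records with disjoint petals, their acceptance indicators are independent Bernoulli$(\kappa^K)$ variables. So the joint law of the records and indicators is within $o(1)$ of $\nu_A^{\otimes J}\otimes\mathrm{Bernoulli}(\kappa^K)^{\otimes J}$. Under this product law, at least $\ell$ records are accepted with probability $1-o(1)$, since $J\kappa^K\ge L$. Given that event, the first $\ell$ accepted records are independent draws from $\nu_A$. This proves the claim.

**Proof of (2).** Take any $\ell+1$ vectors in $\mathbb R^{|A|}$, and choose from them a basis of their span with maximal volume. By Cramer's rule, each remaining vector is a combination of the basis with coefficients in $[-1,1]$. So at most $K$ of the vectors fail to be such a combination of the others.

By exchangeability and the claim, (8) fails for $X\sim\nu_A$ with probability at most $K/(\ell+1)+o(1)$ when $A$ is common. Summing with weights $q_A$ gives at most $K^2/\ell+o(1)\le\eta+o(1)$. Together with (6), this proves (2).

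**Proof of (3).** By the claim, the probability in (3) is at most $\ell\sum_Aq_A\nu_A(F)+o(1)$. Each point has at most $K$ cores, so $\sum_Aq_A\nu_A(F)\le KP_1(F)$. ∎

## Appendix C. Proof of Proposition 3

Directly from the definition, $E[(\mathcal T_\xi f)(O_i)\mid O_i^*]=f(O_i^*)$. Independence then gives $E\hat F(O)=EF(O^*)$.

The operator $\mathcal T_\xi$ fixes constants and increases the supremum norm by a factor of at most $2/\xi$. So $\hat F_i$ depends on the same coordinates as $F_i$, and $|\hat F_i|\le C(2/\xi)^D$. Changing one $O_i$ therefore changes $\hat F$ by at most $2CD(2/\xi)^D/N$.

By the bounded differences inequality, $\hat F(O)$ is sub-Gaussian with variance proxy $C^2D^2(2/\xi)^{2D}/N$. The standard bound on the expected maximum of finitely many sub-Gaussian variables completes the proof. ∎

## Appendix D. Proof of Theorem 4

Fix $(w,\varsigma)$ and drop these subscripts. We show that, for large $p$,
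$$
E\,\mathrm{dist}\big(\hat\mu,[\mu^\sharp,\mu^\phi]\big)\le\epsilon^2/16.\tag{9}
$$
By Markov's inequality and a union bound, all four distances are then at most $\epsilon/4$ with probability at least $1-\epsilon$. On that event, $I_\sharp\subseteq\hat I\subseteq I_\phi+[-\epsilon,\epsilon]$.

Take $\eta=\epsilon^2/160$, let $m=m(k,\eta)$, and put $J_0=\lceil4\Gamma(1+\Gamma)(m+1)^2/\eta\rceil$. Below, $C$ denotes constants that depend only on $B,\Gamma,\pi_0,m,J_0$. We then choose $\zeta\in(0,1)$, next $s$ and $R$, and finally $a$.

All fitted values have absolute value at most $(2m+1)M+1$. On this range the losses are bounded by $C$ and are $C$-Lipschitz in the fitted values. Until the last part of the proof, we condition on Step 1 and on $X_1,\dots,X_N$. We write $E^*$ for expectation over a fresh copy of $O^*$, with $b$ and $b'$ held fixed.

**Optimization error.** We use the following standard result (Bubeck, 2015, Theorem 3.2). Suppose a convex function has subgradients of norm at most $H$ on a closed convex set that lies within distance $\varrho$ of the starting point. With step size $\varrho/(H\sqrt R)$, the average of $R$ projected subgradient iterates has value within $\varrho H/\sqrt R$ of the minimum.

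Each coefficient enters at most $s$ losses, so we may take $H=Cs\sqrt G/N$ and $\varrho=M\sqrt G$. The resulting step size does not depend on $O^*$. By (4), $\varrho H\le C$. Choose $R$ so large that both fits attain their minima over $\Theta$ up to $\zeta$.

**Sampling error in the hypothetical trial.** At fixed fitted values $g_i=b_i+(\Psi\theta)_i$ and $f_i=b_i'+(\Psi\theta')_i$, the two losses have means
$$
\bar{\mathcal L}_i(g_i):=\alpha_i\Omega(g_i)-g_i\qquad\text{and}\qquad\alpha_i\,\omega(g_i)\,h(X_i,f_i).
$$
Cover $\Theta^2$ by a grid of mesh $1/s$. By (4), the logarithm of its size is at most $CN\log(s)/s$. Rounding to the grid changes each loss by at most $C/s$.

By Hoeffding's inequality, for fixed $b,b'$, the expected supremum over $(\theta,\theta')$ of the deviation of either average loss from its mean is at most $C\sqrt{\log(s)/s}$. Choose $s$ so that this is at most $\zeta$. We call this the *uniform bound*.

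**Error from thinning.** Join two indices if they share a group. This graph has degree at most $ms$. Projection onto $\Theta$ acts coordinatewise, so each subgradient step moves information by at most one edge. Hence the $i$th term of $F_b$ or $F_{b,b'}$ depends only on observations within distance $2R$ of $i$. Proposition 3 therefore applies with $D=(ms+1)^{2R}$. Set $a=4D+2$, and take $c$ from Proposition 2.

An element of $\mathcal N$ is determined by comparing the values $e(X_i)$ with boundedly many thresholds. These are $O(N)$ affine inequalities in $\dim\mathcal E$ variables, so Sauer's lemma gives $\log(2|\mathcal N|)=O(pL^{-a}\log p)$. Also $\xi^{-1}=O(L^2)$ and $N\ge p$. The bound in Proposition 3, over all the statistics $F_b$ and $F_{b,b'}$, is thus
$$
O\big(L^{2D-a/2}\sqrt{\log p}\big)=O\big(p^{-c}\sqrt{\log p}\big).
$$
So, with probability $1-o(1)$,
$$
|\hat F_b(O)-E^*F_b|\le\zeta,\qquad|\hat F_{b,b'}(O)-E^*F_{b,b'}|\le\zeta\qquad\text{for all }b,b'\in\mathcal N.\tag{10}
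$$

The samples are large enough for Step 2. For large $p$ we have $N\le p^{1+\gamma}/2$ and $\xi\le1$. The number of trial participants requested is binomial with mean $\delta N\le p/(2L)\le n_0/2$, so it exceeds $n_0$ with probability $o(1)$. We may therefore analyze Step 2 as if the supply were unlimited. Since the distance in (9) is at most 2, we may also assume (10).

**The weights are recovered.** Apply (1) to $g=\log r$. Almost surely $|g(x_j)|\le M$ for every anchor, and $|e_g(X_i)|\le(m+1)M$ for every $X_i\in\mathcal C$. Give all groups of $\psi_j$ the coefficient $g(x_j)$. This yields $b\in\mathcal N$ and $\theta\in\Theta$ with $|b_i+(\Psi\theta)_i-g(X_i)|\le\zeta$.

The function $\bar{\mathcal L}_i$ is minimized at $-\log\alpha_i$, which is within $B^2\delta$ of $g(X_i)$. For large $p$, the optimization bound therefore gives $E^*F_b\le\langle\min\bar{\mathcal L}_i\rangle+C\zeta$. By (10), the same holds for $\hat b$. With $\hat g=\mathrm{fit}(\hat b,\mathcal L)$, the uniform bound then gives
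$$
E^*\big\langle\bar{\mathcal L}_i(\hat g_i)-\min\bar{\mathcal L}_i\big\rangle\le C\zeta .
$$
The derivative of $\bar{\mathcal L}_i$ is $\alpha_i\omega-1$, which is $B^2$-Lipschitz. Hence $(\alpha_i\omega(u)-1)^2\le2B^2\{\bar{\mathcal L}_i(u)-\min\bar{\mathcal L}_i\}$. By the Cauchy–Schwarz inequality,
$$
E^*\big\langle|\alpha_i\omega(\hat g_i)-1|\big\rangle\le C\sqrt\zeta.\tag{11}
$$

**The second fit.** By (11) and the uniform bound, for each $b'$,
$$
E^*\sup_{\theta\in\Theta}\Big|\big\langle\mathcal M_i(b_i'+(\Psi\theta)_i)\big\rangle-\big\langle h(X_i,b_i'+(\Psi\theta)_i)\big\rangle\Big|\le C\sqrt\zeta .
$$
Combining this with $h\ge h_*$, the optimization bound and (10), we obtain
$$
\langle h_*(X_i)\rangle-C\sqrt\zeta\ \le\ \min_{b'}\hat F_{\hat b,b'}(O)\ \le\ \min_{b',\theta}\big\langle h(X_i,b_i'+(\Psi\theta)_i)\big\rangle+C\sqrt\zeta.\tag{12}
$$

**Comparison with the population bounds.** By Proposition 1, we can fix a nonrandom $v\in V$ with
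$$
E_1h(X,v(X))\le\min\{\mu^\phi+\eta,\ E_1h(X,0)\}.
$$
If $\Gamma=1$, take $v=0$. Otherwise, the inequalities $(1-\Gamma^{-1})|t|\le\rho(t)\le(\Gamma-1)|t|$ imply $E_1|v|\le1+\Gamma$.

On $\mathcal C$, define
$$
f=[e_v]_{(m+1)M}+\sum_j[v(x_j)]_M\,\psi_j .
$$
Then $|f|\le(2m+1)M$, and the minimum on the right of (12) is at most $\langle h(X_i,f(X_i))\rangle+C\zeta$.

Given Step 1, the $X_i$ are independent, and their law is within $\delta$ of $P_1$ in total variation. So $\langle h_*(X_i)\rangle$ and $\langle h(X_i,f(X_i))\rangle$ differ in mean absolute value by $o(1)$ from $E_1[1_{\mathcal C}h_*]$ and $E_1[1_{\mathcal C}h(X,f)]$. We have $|h_*|\le1$, $h\ge-1$ and $0\le\rho(Z-u)\le\Gamma(1+|u|)$. Therefore
$$
E_1[1_{\mathcal C}h_*]\ge\mu^\sharp-P_1(\mathcal C^c),
$$
$$
E_1[1_{\mathcal C}h(X,f)]\le\mu^\phi+\eta+P_1(\mathcal C^c)+2\Gamma(m+1)M\,P_1(X\in\mathcal C,\ f\ne v).\tag{13}
$$

It remains to bound the last term. By (1), $f(x)=v(x)$ whenever $|v|\le M$ at $x$ and at every anchor used by $x$. So (3) shows that, given $M$, the last probability in (13) has expectation at most $(m+1)P_1(|v|>M)+o(1)$.

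The possible values of $M$ double at each step, so the sum of $M\,P_1(|v|>M)$ over them is at most $2E_1|v|$. After averaging over $M$, the last term of (13) has expectation at most
$$
\frac{4\Gamma(1+\Gamma)(m+1)^2}{J_0}+o(1)\le\eta+o(1).
$$

Truncating to $[-1,1]$ cannot increase the distance to $[\mu^\sharp,\mu^\phi]$. Using (2), we conclude that
$$
E\,\mathrm{dist}\big(\hat\mu,[\mu^\sharp,\mu^\phi]\big)\le8\eta+C\sqrt\zeta+o(1).
$$
The constant $C$ does not depend on $\zeta,s,R$ or $a$. Choosing $\zeta$ with $C\sqrt\zeta\le\eta$ proves (9) for large $p$. ∎

## Appendix E. Proof of Theorem 5

We may assume $c<1/2$. Fix an integer $q\ge2$ with $(q+1)c>1$. In every construction $Y(0)=0$ and $U$ is constant, and we reveal $Y(1)$ for all trial participants.

**A common reduction.** Let $\Pi_0,\Pi_1$ be fixed, finitely supported priors on nonnegative vectors, with equal moments through degree $q$. Divide the covariate space into $K\asymp p$ blocks, and draw a vector $\lambda$ for each block independently from one of the priors. Its entries are the unnormalized masses of the possible observations in that block.

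Suppose we see independent Poisson counts with means $t\lambda$, where $t=C_0p^{-c}$. A block has more than $q$ observations with probability $O(t^{q+1})$. The probability of each remaining count vector is a polynomial of degree at most $q$ in $\lambda$, up to an error $O(t^{q+1})$. So the two mixtures are within $O(Kt^{q+1})=o(1)$ in total variation.

For a large enough constant $C_0$, with probability $1-o(1)$ the counts provide at least $p^{1-c}$ independent draws from each normalized law being sampled. Now suppose that the upper endpoint of $I_\phi$ converges in probability under the two priors to limits that differ by $\Delta>0$. Then, for large $p$, no estimator is within $\Delta/3$ of it with probability $2/3$ under every distribution. It suffices to construct such priors.

**The model for (a) and (b).** Take one categorical covariate with $p-1$ levels, and let $\phi$ consist of the intercept and the level indicators. Then $I_\sharp=I_\phi$, so an $\epsilon$-accurate interval estimates the upper endpoint to within $\epsilon$.

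Each level is a block with $\lambda=(s,a_+,a_-)$. Its target mass is proportional to $s$, and its trial mass with $Y(1)=\pm1$ is proportional to $a_\pm$. Write $a=a_++a_-$ and $\bar y=(a_+-a_-)/a$. We restrict $\lambda$ to the open cone
$$
\mathcal K=\{s>0,\ \ a_+>a_->0,\ \ B^{-1/2}<a/s<B^{1/2}\}.
$$
Assumptions 1–3 then hold after normalization. Since $\bar y>0$, the function $h(x,\cdot)$ for $Z=Y(1)$ is minimized at $u=1$, with value $1-(1-\bar y)/\Gamma$. By the law of large numbers, the upper endpoint converges to
$$
1-\frac1\Gamma+\frac{E[s\bar y]}{\Gamma\,E[s]}.\tag{14}
$$

**Proof of (a).** Take $s=1$, so that the target law is known. Let $a_\pm=(a\pm b)/2$ with $b=1/(2B)$, so that $\bar y=b/a$.

Choose $q+2$ points in $(B^{-1/2},B^{1/2})$. The divided difference on these points annihilates polynomials of degree at most $q$, but it does not annihilate $1/a$. Its positive and negative parts, once normalized, are two priors on $a$. They have equal moments through degree $q$ and different values of (14).

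**Proof of (b).** Use the same parametrization to define two initial priors. Under $\Pi_0'$ we have $a=1$. Under $\Pi_1'$ we have $a=1\pm t_0$ with equal probabilities, where $t_0>0$ depends only on $B$ and keeps $\lambda$ in $\mathcal K$. These priors have the same mean, and their values of (14) differ by
$$
\Delta_0=\frac{b\,t_0^2}{\Gamma(1-t_0^2)}.
$$

We now match the higher moments by adding rare levels of large mass. Choose a finite set $\mathcal Z\subset\mathcal K$ on which no nonzero polynomial of degree at most $q$ vanishes identically. For $R\ge1$, we can then solve
$$
\sum_{z\in\mathcal Z}c_z\,z^\alpha=R^{-|\alpha|}\int\lambda^\alpha\,d(\Pi_0'-\Pi_1'),\qquad|\alpha|\le q,
$$
using a fixed right inverse. The right side vanishes for $|\alpha|\le1$, so $c_z=O(R^{-2})$.

At each point $Rz$, add mass $(c_z)_-$ to $\Pi_0'$ and mass $(c_z)_+$ to $\Pi_1'$. The resulting measures have equal moments through degree $q$, including total mass. Normalize them. This changes $E[s]$ and $E[s\bar y]$ by $O(1/R)$. For large $R$, the gap in (14) is at least $\Delta_0/2$, which does not depend on $c$.

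**Proof of (c).** Let $d$ be a power of two with $2d^qe^{-d/8}\le1/4$, and put $J=d^q$. Evaluate each polynomial of degree less than $q$ over the field with $d$ elements at all field points. Map half of the field elements to $+1$ and the other half to $-1$. This gives vectors $z_1,\dots,z_J\in\{\pm1\}^d$ such that a uniformly chosen one has $q$-wise independent uniform coordinates.

Each block has a hidden vector $y\in\{\pm1\}^d$. Under one prior, $y$ is a uniformly chosen $z_l$. Under the other, it is uniform on $\{\pm1\}^d$.

The block has its own features, with coefficients $t_l$ and $u_{i,l}$ for $i\le d$ and $l\le J$. Put $u_{i,0}=0$. It contains two kinds of points.

- Half of its mass is spread evenly over $d$ points with outcomes $y_i$ and linear predictors $u_{i,J}$.
- The other half is spread evenly over points with outcome zero, whose linear predictors are multiples of $t_l$ or of $u_{i,l}-u_{i,l-1}-t_lz_{l,i}$.

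Every point has at most three nonzero features apart from the intercept. Choose the multiples so that twice the mean absolute residual in the block equals
$$
\frac1d\sum_i\Big\{|y_i-u_{i,J}|+\sum_l|u_{i,l}-u_{i,l-1}-t_lz_{l,i}|\Big\}+\frac12\sum_l|t_l|.
$$
By the triangle inequality, the minimum of this expression is
$$
\Phi(y)=\min_t\Big\{\frac1d\Big\|y-\sum_lt_lz_l\Big\|_1+\frac12\|t\|_1\Big\}.
$$

Under the first prior, $\Phi(y)\le1/2$. Under the second, Hoeffding's inequality gives $\max_l|y^\top z_l|\le d/2$ with probability at least $3/4$. On that event,
$$
\frac1d\Big\|y-\sum_lt_lz_l\Big\|_1\ge\frac1d\,y^\top\Big(y-\sum_lt_lz_l\Big)\ge1-\frac12\|t\|_1,
$$
so $\Phi(y)\ge1$. The two prior means of $\Phi$ therefore differ by at least $1/4$.

It remains to convert absolute loss into $\rho$. Split each point into two of equal mass, the second with its outcome and its non-intercept features negated. Give the blocks equal mass, with total $1/(1+\Gamma)$. Put the remaining mass $\Gamma/(1+\Gamma)$ on points, one per block, with outcome zero and only the intercept active. Use this covariate law in both locations.

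Replacing an intercept $\beta_0$ by zero lowers the loss on the last points by at least $(\Gamma-1)|\beta_0|/(1+\Gamma)$. It raises the loss elsewhere by at most the same amount. So a zero intercept is optimal. Since $\rho(t)+\rho(-t)=(\Gamma-\Gamma^{-1})|t|$ and $E_0Y(1)=0$, Proposition 1 shows that the upper endpoint of $I_\phi$ is
$$
\frac{1-\Gamma^{-1}}{4}\cdot\frac1K\sum_{\text{blocks}}\Phi(y).
$$

The mass of each possible observation is affine in $y$, so the two priors have equal moments through degree $q$. Each block uses a fixed number of features, so we can take $K\asymp p$ and pad with zero features. The two limits of the endpoint differ by at least $(1-\Gamma^{-1})/16$, which does not depend on $c$. ∎
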